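\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,fullpage}
\usepackage[ruled,noend,noline]{algorithm2e}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}[section]

\newcommand{\eps}{\epsilon}
\newcommand{\dis}{\mathrm{dist}}
\newcommand{\hull}{\mathrm{Hull}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\dout}{\hat d}
\newcommand{\cR}{\mathcal R}
\newcommand{\E}{\mathbb E}

\title{A Simple Tolerant Tester of Image Convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Berman, Murzabulatov, and Raskhodnikova proved that the distance from an $n\times n$ image to the nearest convex image can be approximated within $\eps$ from $O(\eps^{-2}\log\eps^{-1})$ uniformly random pixels in time $O(\eps^{-8})$, provided that $\eps>n^{-1/6}$. We give a short, self-contained proof of this theorem. The proof also yields better bounds: $O(\eps^{-2})$ samples, which is optimal, and time $O(\eps^{-6})$, with no restriction on $n$. An optional extra step lowers the time to $O(\eps^{-5})$.

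The algorithm rounds the samples to a coarse grid and finds the convex set that fits them best. The analysis views every convex image at resolutions $1,2,4,\dots$ and takes one union bound per resolution. It needs only two geometric facts: the rows and columns of a convex image are intervals, and the edge vectors of a convex polygon are distinct.
\end{abstract}

\section{Introduction}

How well can we judge the shape of an object from a few random pixels of its picture? Raskhodnikova~\cite{Ras03} brought such questions into property testing. A picture of a convex object is rarely exactly convex, so it is natural to ask for a \emph{tolerant} tester~\cite{PRR06}, which accepts nearly convex images and rejects those that are far from convex. This amounts to estimating the fraction of pixels that must be recolored to make the image convex.

The main result of Berman, Murzabulatov, and Raskhodnikova~\cite[Theorem 4.1]{BMR} solves this problem with complexity independent of the size of the image. Their proof builds a family of polygons by recursively subdividing triangles along prescribed lines. It bounds the number of pixels lost in each type of triangle, and it controls the sampling error by summing square roots of areas over the recursion. (The same paper has separate results on half-planes and connectedness, which we do not revisit.)

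\subparagraph{Our results.}
We prove the convexity theorem without this construction, and with the stronger bounds shown in Table~\ref{table}. The proof invokes no outside results beyond elementary facts.

Our reference images are simply convex images viewed at a lower resolution. Viewing a convex image on a $k\times k$ grid changes an $O(1/k)$ fraction of its pixels, and there are only $\exp(O(k^{3/4}))$ possible outcomes. Hence, with $s$ samples, passing from resolution $k/2$ to resolution $k$ adds sampling error of order
\[
\sqrt{\frac{(1/k)\cdot k^{3/4}}{s}}=\frac{k^{-1/8}}{\sqrt s}.
\]
Over $k=1,2,4,\dots$ these terms form a geometric series, so $s=O(\eps^{-2})$ suffices. The family of reference images does not have to be tailored to the dynamic program, which is a standard search for a convex polygon of maximum weight. Since we count pixels throughout, no conversion between areas and pixels is needed, and the condition $\eps>n^{-1/6}$ disappears.

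\begin{table}[t]
\centering
\begin{tabular}{|l||c|c|c|}
\hline
 & Samples & Time & Setting\\
\hline
Berman et al.~\cite{BMR} & $O(\eps^{-2}\log\eps^{-1})$ & $O(\eps^{-8})$ & images, $\eps>n^{-1/6}$\\
Eden et al.~\cite{EGR} & $\tilde O(\eps^{-2.5})$ & $\tilde O(\eps^{-5})$ & unit square\\
Theorem~\ref{thm:main} & $O(\eps^{-2})$ & $O(\eps^{-6})$ & images, all $n$\\
Corollary~\ref{cor:fast} & $O(\eps^{-2})$ & $O(\eps^{-5})$ & images, all $n$\\
\hline
\end{tabular}
\caption{Approximating the distance to convexity from uniform samples.}
\label{table}
\end{table}

\subparagraph{Comparison to other related work.}
The closest work is by Eden, Glinskih, and Raskhodnikova~\cite{EGR}. They already simplify the algorithm of~\cite{BMR} by optimizing over convex polygons whose vertices come from a small random set. Their analysis draws on concentration results of Brunel and of Valtr about random convex polygons, on VC bounds, and on a range counting data structure. It does not reach the sample bound of~\cite{BMR}, and they ask whether a fast algorithm can have optimal sample complexity. For images, Corollary~\ref{cor:fast} attains their running time with the optimal number of samples.

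The individual ideas we use are known. Coarse grids appear in~\cite{Ras03} and were developed into a general method by Harms and Yoshida~\cite{HY}. Our reference images are a special case of their coarse functions; their single-resolution analysis gives $O(\eps^{-4})$ samples in the plane. Summing errors over scales is the classical chaining method (see, e.g., \cite{Dud78}). For the continuous square, the $s^{-1/2}$ rate of uniform convergence over convex sets goes back to Bolthausen~\cite{Bol78}. The usual derivation combines the entropy bounds of Dudley~\cite{Dud74} and Bronshtein~\cite{Bro76} with a bracketing theorem. We avoid the entropy bounds by a lattice counting argument in the style of Jarn\'ik~\cite{Jar26}, and we avoid bracketing by rounding the samples. Cubic-time dynamic programs for optimal convex polygons are also known~\cite{EORW,BDL}, as is the reduction of agnostic learning to such problems~\cite{Fis95}. We include a version based on the folklore device of scanning segments in order of slope. Our contribution is to combine these ideas into a short and complete proof.

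\subparagraph{Open questions.}
For large $n$, our sample complexity matches the $\Omega(\eps^{-2})$ lower bound noted in~\cite{BMR}. We do not know whether the running time can be made nearly linear in the number of samples.

\subparagraph{Organization.}
Section~\ref{sec:defs} fixes the model. Section~\ref{sec:convex} proves the theorem and ends with two corollaries.

\section{Definitions and Notation}\label{sec:defs}

Let $[0..n)=\{0,\dots,n-1\}$, and let $D=[0..n)^2$ be the set of pixels. We write $\hull(Q)$ for the convex hull of $Q\subseteq\mathbb R^2$.

\subparagraph{Image representation.}
We identify an image with its set $M\subseteq D$ of black pixels. An image $K$ is \emph{convex} if $K=\hull(K)\cap D$. Equivalently, $K=C\cap D$ for some convex set $C\subseteq\mathbb R^2$, possibly empty.

\subparagraph{Distance to convexity.}
For images $A$ and $B$, let $\dis(A,B)=|A\triangle B|/n^2$, where $\triangle$ is the symmetric difference. Let $d_M$ be the minimum of $\dis(M,K)$ over all convex images $K$.

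\subparagraph{Computational tasks.}
Given $n$, $\eps$, and access to $M$, an \emph{$\eps$-additive distance approximation algorithm} returns a number in $[0,1/2]$ that, with probability at least $2/3$, is within $\eps$ of $d_M$. Comparing this number with a threshold gives a tolerant tester. A \emph{proper agnostic learner} instead returns a convex image $K$, described by a polygon, such that $\dis(M,K)\le d_M+\eps$ with probability at least $2/3$.

\subparagraph{Access to the input.}
A \emph{uniform} algorithm sees only independent uniformly random pixels $p_1,\dots,p_s\in D$ and their colors in $M$. Arithmetic operations on coordinates take unit time. The \emph{empirical distance} to an image $A$ and its \emph{error} are
\[
\dout(A)=\frac1s\,\bigl|\{i: p_i\in M\triangle A\}\bigr|,
\qquad
\err(A)=\dout(A)-\dis(M,A).
\]

\section{Approximating the Distance to Convexity}\label{sec:convex}

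\begin{theorem}\label{thm:main}
For all $n\ge1$ and $\eps\in(0,1/4)$, convexity has a uniform $\eps$-additive distance approximation algorithm that takes $O(\eps^{-2})$ samples and runs in time $O(\eps^{-6})$.
\end{theorem}

To view an image at a lower resolution, we cut it into square blocks and give every block the color of its corner pixel.

\begin{definition}[Grids and reference images]\label{def:ref}
For an integer $k\ge1$, let $r=\lceil n/k\rceil$ and
\[
\rho_k(x,y)=\bigl(r\lfloor x/r\rfloor,\ r\lfloor y/r\rfloor\bigr).
\]
The \emph{grid} $G_k$ is $\rho_k(D)$. It is contained both in $D$ and in $r\cdot[0..k)^2$. For a convex image $K$, its \emph{reference image at resolution $k$} is $K_k=\{p\in D:\rho_k(p)\in K\}$. Let $\cR_k=\{K_k: K\text{ is a convex image}\}$.
\end{definition}

Algorithm~\ref{alg} computes the smallest empirical distance to a reference image at a resolution $m=\Theta(1/\eps)$. The absolute constant $c_0$ is fixed in the proof of Lemma~\ref{lem:error}.

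\begin{algorithm}[ht]
\caption{Estimating the distance to convexity.}\label{alg}
\SetKwInOut{Input}{input}
\Input{$n$, $\eps\in(0,1/4)$, and uniform samples from an image $M$.}
\DontPrintSemicolon
\BlankLine
\nl Let $m$ be the power of $2$ in $[8/\eps,16/\eps)$. Draw $s=\lceil c_0/\eps^2\rceil$ samples $p_1,\dots,p_s$, and let $\beta$ be the number of black ones.\;
\nl Give every point of $G_m$ weight $0$. For each $i$, add $1$ to the weight of $\rho_m(p_i)$ if $p_i$ is black, and subtract $1$ if it is white.\;
\nl Find a convex set $C$ that maximizes $w(C)$, the total weight of the grid points in $C$ (Lemma~\ref{lem:dp}).\;
\nl \Return $(\beta-w(C))/s$.\;
\end{algorithm}

We show that $K_m$ is close to $K$ (Section~\ref{sec:near}), that all images in $\cR_m$ have small error (Section~\ref{sec:error}), and that Step~3 is fast (Section~\ref{sec:dp}). Section~\ref{sec:wrap} puts the three statements together.

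\subsection{Closeness of reference images}\label{sec:near}

\begin{lemma}\label{lem:near}
Every convex image $K$ satisfies $\dis(K,K_k)\le 4/k$ for all $k\ge 1$.
\end{lemma}

\begin{proof}
Write $\bar x=r\lfloor x/r\rfloor$. If an interval of integers $\{a,\dots,b\}$ contains exactly one of $x$ and $\bar x$, then $\bar x<a\le x$ or $\bar x\le b<x$. Since $x-\bar x\le r-1$, this happens for at most $2(r-1)$ integers $x$.

If $(x,y)\in K\triangle K_k$, then $K$ gives different colors to $(x,y)$ and $(\bar x,y)$, or to $(\bar x,y)$ and $(\bar x,\bar y)$. The black pixels in each row and column of $K$ form an interval. So the first case occurs for at most $2(r-1)$ values of $x$ for each $y$, and the second for at most $2(r-1)$ values of $y$ for each $x$. Thus, $|K\triangle K_k|\le4n(r-1)\le4n^2/k$.
\end{proof}

\subsection{Error analysis}\label{sec:error}

\begin{lemma}\label{lem:error}
With probability at least $5/6$, we have $|\err(K_m)|\le\eps/2$ for all convex images $K$ simultaneously.
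\end{lemma}

\begin{proof}
We first count reference images and then record a Chernoff bound.

\begin{claim}\label{cl:count}
For every $Q\subseteq G_k$, the polygon $\hull(Q)$ has at most $13k^{2/3}$ vertices. Consequently, $|\cR_k|\le\exp(ck^{3/4})$ for an absolute constant $c$.
\end{claim}

\begin{proof}
Scale by $1/r$, so that $Q\subseteq[0..k)^2$. We may assume that there are at least three vertices. The edges, oriented counterclockwise, are distinct integer vectors. Their $\ell_1$-lengths add up to twice the width plus twice the height of the polygon, which is at most $4k$. So at most $4k^{2/3}$ edges are longer than $k^{1/3}$. By distinctness, there are at most $(2k^{1/3}+1)^2\le9k^{2/3}$ other edges.

For a convex image $K$, the image $K_k$ is determined by $Q=K\cap G_k$. Since $Q=\hull(Q)\cap G_k$, it is determined by the vertices of $\hull(Q)$. Therefore, $|\cR_k|\le(k^2+1)^{13k^{2/3}}\le\exp(ck^{3/4})$.
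\end{proof}

\begin{claim}\label{cl:chernoff}
Let $A,B$ be fixed images with $\dis(A,B)\le\delta$, and let $0<t\le2\delta$. Then
\[
\Pr\bigl[\,|\err(A)-\err(B)|>t\,\bigr]\le2\exp\bigl(-st^2/(4\delta)\bigr).
\]
\end{claim}

\begin{proof}
The variables $Z_i=\mathbf 1[p_i\in M\triangle A]-\mathbf 1[p_i\in M\triangle B]$ are independent and have a common mean $\mu$, and $\err(A)-\err(B)=\frac1s\sum_i(Z_i-\mu)$. Also, $|Z_i|\le1$ and $\E Z_i^2=\dis(A,B)\le\delta$. Let $\lambda=t/(2\delta)\le1$. Since $e^z\le1+z+z^2$ for $|z|\le1$, we get $\E e^{\lambda Z_i}\le1+\lambda\mu+\lambda^2\delta\le e^{\lambda\mu+\lambda^2\delta}$. By Markov's inequality,
\[
\Pr\Bigl[\sum\nolimits_i(Z_i-\mu)>st\Bigr]\le e^{s\lambda^2\delta-s\lambda t}=e^{-st^2/(4\delta)}.
\]
Exchanging $A$ and $B$ bounds the other tail.
\end{proof}

As a convention, set $K_{1/2}=M$ for every $K$. Since $\err(M)=0$,
\begin{equation}\label{eq:chain}
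\err(K_m)=\sum_{k=1,2,4,\dots,m}\bigl(\err(K_k)-\err(K_{k/2})\bigr).
\end{equation}
Fix an index $k$ in this sum. By Claim~\ref{cl:count}, as $K$ ranges over convex images, the pair $(K_k,K_{k/2})$ takes at most $\exp(2ck^{3/4})$ values. Each pair satisfies $\dis(K_k,K_{k/2})\le12/k$, by Lemma~\ref{lem:near} for $k\ge2$ and trivially for $k=1$.

Apply Claim~\ref{cl:chernoff} to each pair with $\delta=12/k$ and $t=t_k=\eps k^{-1/8}/25$. This is allowed because $t_k\le\eps\le16/m\le2\delta$. Set $c_0=30000(2c+3)$. The probability that, for some $K$, the term of \eqref{eq:chain} with index $k$ exceeds $t_k$ in absolute value is at most
\[
2\exp\Bigl(2ck^{3/4}-\frac{s\eps^2}{30000}\,k^{3/4}\Bigr)\le2\exp\bigl(-3k^{3/4}\bigr).
\]
For $k=2^j$ we have $3k^{3/4}\ge3+j$, so these probabilities sum to at most $2e^{-3}/(1-e^{-1})<1/6$. If none of these events occurs, then \eqref{eq:chain} gives, for every $K$,
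\[
|\err(K_m)|\le\frac{\eps}{25}\sum_{j\ge0}2^{-j/8}<\frac{12.1\,\eps}{25}<\frac\eps2.\qedhere
\]
\end{proof}

\subsection{Finding a convex set of maximum weight}\label{sec:dp}

The invertible linear map $(x,y)\mapsto(mx+y,y)$ preserves convexity and gives the points of $G_m$ distinct first coordinates. Hence, the following lemma implements Step~3.

\begin{lemma}\label{lem:dp}
Given $N$ weighted points in the plane with distinct first coordinates, one can find a convex set of maximum total weight in time $O(N^3)$.
\end{lemma}

\begin{proof}
For input points $p,q$, write $p<q$ if $p$ is to the left of $q$. A \emph{chain} from $a$ to $b$ is a polygonal path through input points $a=q_0<\dots<q_h=b$, where $h\ge0$. It is a \emph{cap} if its slopes are nonincreasing and a \emph{cup} if they are nondecreasing. A cap from $a$ to $b$ lies on or above the segment $ab$, a cup lies on or below it, and the closed region between them is convex. The hull of any nonempty set of input points is such a region. So it suffices to search over these regions and the empty set.

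For $p<q$, consider the input points $z$ with $p<z\le q$. Let $u(p,q)$ be the total weight of those on or below the segment $pq$. Let $\ell(p,q)$ be minus the total weight of those strictly below it. Computing all these numbers directly takes time $O(N^3)$. The region between a cap and a cup from $a$ to $b$ has weight
\[
w(a)+\sum_{pq\text{ in the cap}}u(p,q)+\sum_{pq\text{ in the cup}}\ell(p,q).
\]
The two sums can be maximized separately; call their maxima $U_a(b)$ and $L_a(b)$. The optimum is the larger of $0$ and $\max_{a\le b}\,(w(a)+U_a(b)+L_a(b))$.

Sort all segments $pq$ with $p<q$ by nonincreasing slope, ordering segments of equal slope by their left endpoints from left to right. A chain is a cap exactly when its segments form a subsequence of this list. To compute $U_a$, start with $U_a(a)=0$ and $U_a(q)=-\infty$ for $q\ne a$. Then, for each segment $pq$ of the list in turn, set
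\[
U_a(q)\leftarrow\max\{U_a(q),\ U_a(p)+u(p,q)\}.
\]
By induction, $U_a(q)$ is always the best value of a chain from $a$ to $q$ that is a subsequence of the segments scanned so far. So the final values are correct. The scan takes time $O(N^2)$ for each $a$, and $L_a$ is computed symmetrically. Keeping with each value a linked list of the segments that attain it recovers the optimal region.
\end{proof}

\subsection{Wrapping up: proof of Theorem~\ref{thm:main} and two corollaries}\label{sec:wrap}

\subparagraph{Analysis of Algorithm~\ref{alg}.}
Let $C$ be any convex set, and let $K=C\cap D$. A sample $p_i$ lies in $K_m$ exactly when $\rho_m(p_i)\in C$. The samples misclassified by $K_m$ are the black ones outside it and the white ones inside it, so $\dout(K_m)=(\beta-w(C))/s$. Thus, the algorithm outputs the minimum of $\dout(K_m)$ over all convex images $K$. This number is in $[0,1/2]$, because $\emptyset,D\in\cR_m$ and $\dout(\emptyset)+\dout(D)=1$.

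By Lemmas~\ref{lem:near} and~\ref{lem:error}, with probability at least $5/6$, every convex image $K$ satisfies
\begin{equation}\label{eq:final}
|\dout(K_m)-\dis(M,K)|\le|\err(K_m)|+\dis(K,K_m)\le\frac\eps2+\frac4m\le\eps.
\end{equation}
Taking minima over $K$ shows that the output is within $\eps$ of $d_M$.

\subparagraph{Sample and time complexity.}
The algorithm takes $s=O(\eps^{-2})$ samples. Step~3 runs on at most $m^2=O(\eps^{-2})$ points, so it takes time $O(\eps^{-6})$. The other steps take time $O(\eps^{-2})$. This proves Theorem~\ref{thm:main}.\qed

\begin{corollary}\label{cor:learn}
Convex images have a uniform proper agnostic learner that takes $O(\eps^{-2})$ samples and runs in time $O(\eps^{-6})$.
\end{corollary}

\begin{proof}
Output the set $C$ found in Step~3. When \eqref{eq:final} holds, the image $K=C\cap D$ satisfies $\dis(M,K)\le\dout(K_m)+\eps\le d_M+2\eps$. Now replace $\eps$ with $\eps/2$.
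\end{proof}

The final speedup borrows from~\cite{EGR} the idea of allowing only a few random points as vertices. We analyze it with Claim~\ref{cl:count} and Efron's leave-one-out argument~\cite{Efr65}.

\begin{corollary}\label{cor:fast}
Theorem~\ref{thm:main} and Corollary~\ref{cor:learn} also hold with running time $O(\eps^{-5})$.
\end{corollary}

\begin{proof}
Let $v=\lceil78m^{2/3}/\eps\rceil=O(\eps^{-5/3})$. Draw $z_1,\dots,z_v$ independently and uniformly from the list of rounded samples $\rho_m(p_1),\dots,\rho_m(p_s)$. In Lemma~\ref{lem:dp}, allow only these points as vertices of chains, while still counting all of $G_m$ in $u$ and $\ell$. Each value of $u$ or $\ell$ is a sum over one interval per row of $G_m$, so prefix sums give it in time $O(m)$. The total time is $O(s+m^2+v^2m+v^3)=O(\eps^{-5})$.

Fix the samples and a convex set $C$ of maximum weight. Let $C'=\hull(C\cap\{z_1,\dots,z_v\})$, and let $\phi$ be the fraction of rounded samples in $C\setminus C'$. The restricted search finds a convex set of weight at least $w(C')\ge w(C)-\phi s$. To bound $\phi$, imagine one more draw $z_{v+1}$. Call an index $i$ \emph{exposed} if $z_i\in C\setminus\hull(C\cap\{z_j:j\ne i\})$. Exposed indices give distinct vertices of $\hull(C\cap\{z_1,\dots,z_{v+1}\})$. By symmetry and Claim~\ref{cl:count},
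\[
\E\phi=\Pr[v+1\text{ is exposed}]\le\frac{13m^{2/3}}{v+1}\le\frac\eps6.
\]
So, with probability at least $2/3$, both $\phi\le\eps$ and \eqref{eq:final} hold. Then the estimate, truncated at $1/2$, is within $2\eps$ of $d_M$, and the convex image found is at distance at most $d_M+3\eps$ from $M$. Now replace $\eps$ with $\eps/3$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BDL}
C.~Bautista-Santiago, J.~M. D\'iaz-B\'a\~nez, D.~Lara, P.~P\'erez-Lantero, J.~Urrutia, and I.~Ventura.
Computing optimal islands. \emph{Oper. Res. Lett.}, 39, 2011.

\bibitem{BMR}
P.~Berman, M.~Murzabulatov, and S.~Raskhodnikova.
Tolerant testers of image properties. ICALP 2016; \emph{ACM Trans. Algorithms}, 2022. Numbering follows arXiv:1503.01363.

\bibitem{Bol78}
E.~Bolthausen.
Weak convergence of an empirical process indexed by the closed convex subsets of $I^2$. \emph{Z. Wahrsch. Verw. Gebiete}, 43:173--181, 1978.

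\bibitem{Bro76}
E.~M. Bronshtein.
$\varepsilon$-entropy of convex sets and functions. \emph{Siberian Math. J.}, 17, 1976.

\bibitem{Dud74}
R.~M. Dudley.
Metric entropy of some classes of sets with differentiable boundaries. \emph{J. Approx. Theory}, 10, 1974.

\bibitem{Dud78}
R.~M. Dudley.
Central limit theorems for empirical measures. \emph{Ann. Probab.}, 6, 1978.

\bibitem{EGR}
T.~Eden, L.~Glinskih, and S.~Raskhodnikova.
Fast agnostic learners in the plane. arXiv:2510.18057, 2025.

\bibitem{Efr65}
B.~Efron.
The convex hull of a random set of points. \emph{Biometrika}, 52, 1965.

\bibitem{EORW}
D.~Eppstein, M.~Overmars, G.~Rote, and G.~Woeginger.
Finding minimum area $k$-gons. \emph{Discrete Comput. Geom.}, 7, 1992.

\bibitem{Fis95}
P.~Fischer.
More or less efficient agnostic learning of convex polygons. In \emph{COLT}, 1995.

\bibitem{HY}
N.~Harms and Y.~Yoshida.
Downsampling for testing and learning in product distributions. arXiv:2007.07449, 2020.

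\bibitem{Jar26}
V.~Jarn\'ik.
\"Uber die Gitterpunkte auf konvexen Kurven. \emph{Math. Z.}, 24, 1926.

\bibitem{PRR06}
M.~Parnas, D.~Ron, and R.~Rubinfeld.
Tolerant property testing and distance approximation. \emph{J. Comput. Syst. Sci.}, 72, 2006.

\bibitem{Ras03}
S.~Raskhodnikova.
Approximate testing of visual properties. In \emph{RANDOM-APPROX}, pages 370--381, 2003.

\end{thebibliography}

\end{document}
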